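\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\step}{step}

\title{Neural Network Approximation of Smooth Functions in High Dimensions: The Sharp Dependence on the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
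Karnik, Wang and Iwen proved that if a bounded set $\calS\subset\R^D$ has a Johnson--Lindenstrauss embedding into $\R^d$, then for $\beta\le1$ every $\beta$-H\"older function on $\calS$ is approximated to accuracy $\eps$ by a ReLU network with $O(D+\eps^{-d/\beta})$ edges. They also showed that their method fails for differentiable functions. We determine the worst-case network size for every smoothness $\beta>0$, up to logarithmic factors and with constants independent of $D$. We assume $d\ge2(\beta-1)$ if $\beta\le3$, and $d\ge4(\beta-1)$ if $\beta>3$. Once $\eps$ is below a fixed negative power of $D$, the size at polylogarithmic depth is
\[
D^{\gamma(\beta)}\eps^{-d/\beta},\qquad \gamma(\beta)=\frac1\beta\sum_{i\ge2}(\beta-i)_+ ,
\]
and at unrestricted depth it is the square root of this quantity. For $\beta=2,3,4$ the power of $D$ is $0,\frac13,\frac34$, where piecewise Taylor expansion gives $1,2,3$. The upper bounds need only covering numbers and apply to arbitrary sets. They come from storing derivatives of different orders on nets of different resolutions and compressing them by random sketches. The matching lower bounds hold already for sets with a Johnson--Lindenstrauss embedding into $\R^d$.
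\end{abstract}

\section{Introduction}

Networks trained to invert a measurement process take inputs with a very large number $D$ of coordinates. The inputs that occur lie in a much smaller set $\calS$, such as the image of the sparse vectors, of the low-rank matrices, or of a generative model. Such sets are rarely smooth manifolds. A useful estimate of the network size must therefore allow irregular sets, and it must say how the size depends on $D$ as well as on the accuracy $\eps$.

Karnik, Wang and Iwen \cite{KWI} gave such an estimate for functions of low regularity. Suppose that a matrix $A\in\R^{d\times D}$ nearly preserves distances on $\calS$. An $\alpha$-H\"older function on $\calS$ with $\alpha\le1$ then factors through $A$, and their Theorem~6 yields a network with about $Dd+(C\sqrt d\,\eps^{-1/\alpha})^d$ edges. The ambient dimension enters additively: it does not multiply the term that grows with the accuracy. A smoother function should need a smaller network, but Appendix~C of \cite{KWI} exhibits a quadratic polynomial that has no differentiable factorization through any such $A$.

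The usual way to exploit smoothness $\beta>1$ is to cover $\calS$ by about $\eps^{-d/\beta}$ balls and to store a Taylor polynomial for each. This gives the right power of $\eps$. However, each polynomial has about $D^{\lceil\beta\rceil-1}$ coefficients, so the ambient dimension becomes a multiplicative factor. In this paper we find how much of that factor is necessary. The answer is $D^{\gamma(\beta)}$, where
\begin{equation}\label{eq:gamma}
\gamma(s)=\frac1s\sum_{i=2}^\infty(s-i)_+ .
\end{equation}
The first integer cases are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
smoothness $\beta$ & $1$ & $2$ & $3$ & $4$ & $5$\\\hline
power of $D$ from Taylor polynomials & $0$ & $1$ & $2$ & $3$ & $4$\\
sharp power $\gamma(\beta)$ & $0$ & $0$ & $1/3$ & $3/4$ & $6/5$
\end{tabular}
\end{center}
We also determine the size at moderate accuracy, where it is cheaper to leave some derivatives unused.

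\section{Main Results}

We first fix the terminology. Throughout, $D\ge2$, $|\cdot|$ is the Euclidean norm, $\B$ is the closed unit ball of $\R^D$, and $\calS\subset\B$ is nonempty. The covering number $\calN(\calS,r)$ is the least number of closed balls of radius $r$ that cover $\calS$. A matrix $A\in\R^{d\times D}$ is a \emph{$\rho$-JL embedding} of $\calS$ if $(1-\rho)|x-y|\le|Ax-Ay|\le(1+\rho)|x-y|$ for all $x,y\in\calS$.

An \emph{architecture} is a directed acyclic graph with input nodes, ReLU hidden nodes and affine output nodes. Edges may skip layers, and the number of layers is the length of the longest path. A \emph{network} is an architecture with real weights and biases. Hidden affine nodes can be simulated at a constant factor in size, since $t=\ReLU(t)-\ReLU(-t)$. A network \emph{$\eps$-approximates} $f$ on $\calS$ if it differs from $f$ by at most $\eps$ at every point of $\calS$. An architecture $\eps$-approximates a class if each member is $\eps$-approximated for some choice of weights and biases.

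Write $\beta=q+\alpha$ with an integer $q\ge0$ and $\alpha\in(0,1]$. We regard $\nabla^if(x)$ as an $i$-linear form, whose norm is its maximum over $i$-tuples of Euclidean unit vectors. The class $\calH^\beta$ consists of the $C^q$ functions $f:\B\to\R$ with
\[
\|\nabla^if(x)\|\le1\quad(0\le i\le q),\qquad \|\nabla^qf(x)-\nabla^qf(y)\|\le|x-y|^\alpha\qquad(x,y\in\B).
\]
For $\beta\le1$ this is the class of \cite{KWI} up to normalization, because H\"older functions extend from $\calS$ to $\B$. Functions with $p$ outputs are approximated in the maximum norm by $p$ parallel networks. We set
\[
\beta_i=\min\{1,\beta-i\}\quad(0\le i\le q),\qquad
\kappa=\begin{cases}1/2,&\beta\le3,\\1/4,&\beta>3.\end{cases}
\]
Unless stated otherwise, $C,c>0$ and the constants in $O(\cdot)$ depend only on $\beta$.

A \emph{profile} is a nonincreasing function $e:(0,\infty)\to(0,1]$ that equals $1$ on $(0,1]$. The set $\calS$ \emph{has profile $e$} if $\calN(\calS,e(u))\le u$ for all $u\ge1$. Our bounds are expressed through
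\begin{equation}\label{eq:W}
W(n,m)=e(n)^{\beta_0}\prod_{i=1}^q e\Big(\frac{n}{mD^{i-1}}\Big)^{\beta_i}.
\end{equation}
To interpret \eqref{eq:W}, suppose that $n$ numbers can be stored. An $i$th derivative with one of its $i$ arguments compressed to dimension $m$ has $mD^{i-1}$ entries. It can therefore be stored at $n/(mD^{i-1})$ points, and the $i$th factor records the resolution of such a net.

\medskip
\noindent\textbf{Contributions and Related Work:} We show that \eqref{eq:W} bounds the approximation error from above and, in the worst case, from below. This extends Theorem~6 of \cite{KWI} to all $\beta>0$, replaces its embedding hypothesis by a covering hypothesis, and identifies the optimal dependence on $D$.

JL embeddings were also used for network approximation by Cai, Li, Sun and Wang \cite{Cai}, Labate and Shi \cite{LS}, and Jiao, Shen, Lin and Huang \cite{Jiao}. On general low-dimensional sets this approach puts the embedding dimension in the exponent of $\eps$. On smooth manifolds one can use charts instead \cite{Chen}.

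The closest results concern sets of Minkowski dimension $k$. Nakada and Imaizumi \cite{NI} obtained the exponent $k/\beta$, so that exponent is not new here. Zhang, Chen, Wang, Liao and Zhao \cite[Theorem~1]{Zhang} made the ambient factor explicit, with $O(D^{k+2+\lfloor\beta\rfloor}\eps^{-k/\beta})$ parameters. Nagler and Langer \cite[Theorem~3.1]{NL} obtained the optimal tradeoff between size and depth, in which their product is about $\eps^{-k/\beta}$, with constants whose dependence on $D$ is not tracked. Nagler \cite{Nagler} obtained the exact rate on the full cube. These four papers approximate by a Taylor polynomial on each cell. They use coordinatewise norms, which agree with the Euclidean norms of \cite{KWI} and of this paper up to powers of $D$. We know of no earlier upper or lower bound with the factor $D^{\gamma(\beta)}$.

Several tools are borrowed. Matching the $i$th derivative at the $i$th point of a sequence is Abel--Goncharov interpolation; see \cite{CMS} for several variables. Our sketch combines CountSketch \cite{CCF} with the Hadamard preconditioning of Ailon and Chazelle \cite{AC}. We store tables by the bit extraction scheme of Vardi, Yehudai and Shamir \cite{VYS} and locate points with the hash functions of Datar, Immorlica, Indyk and Mirrokni \cite{DIIM}. Taking a median of independent trials is standard, and medians were used to repair cell boundaries in \cite{Lu}. The lower bound uses VC dimension as in \cite{Yar}, together with the Kahane--Salem--Zygmund estimate for random multilinear forms \cite{Kahane}; see \cite{BLN} for a related use of tensors to fit random labels. What is new is the placement of interpolation nodes on nets of different sizes, the compression of the resulting polynomials, and the sets which show that this placement is optimal.

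\medskip
The two technical theorems follow. The first is proved in Appendix~\ref{app:upper}.

\begin{thm}\label{thm:upper}
Let $\calS\subset\B$ have profile $e$, and let $n\ge2$ be a power of two. With a sufficiently large $C_0=C_0(\beta)$, put
\[
\Gamma=\log\frac{nD}{e(n)},\qquad H=\log\big(2\calN(\calS,\exp(-C_0\Gamma))\big),\qquad
\calR=\sum_{\substack{m=1,2,4,\dots\\ m\le D}}m^{-\kappa}W(n,m).
\]

(a) There is an architecture with at most $CH\Gamma^2(n+D)$ edges and $C\Gamma^2$ layers that $C\calR$-approximates $\calH^\beta$ on $\calS$.

(b) For every integer $L\ge1$ there is an architecture with at most $CH\Gamma^2(n/L+L+D+D^q)$ edges and $C\Gamma^2L$ layers that $C(\log n)^\beta\calR$-approximates $\calH^\beta$ on $\calS$.
\end{thm}

The second is proved in Appendix~\ref{app:lower}. It allows arbitrary real weights, and it allows the architecture to depend on the target function.

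\begin{thm}\label{thm:lower}
Let $n\ge2$ be a power of two, let $1\le m\le D$, and let $D\ge2q$. Assume one of the following.

(a) $e$ is any profile, and $n\le2^D$.

(b) $e(u)=\min\{1,u^{-1/d}\}$ for an integer $1\le d\le D/2$, and $\rho\in(0,\frac12]$.

\noindent Then there is a finite set $\calS\subset\B$, which has profile $e$ in case (a) and a $\rho$-JL embedding into $\R^d$ in case (b), with the following property. If every $f\in\calH^\beta$ is $c\,m^{-1/2}W(n,m)$-approximated on $\calS$ by some network with at most $\calE\ge1$ edges and $\calL\ge1$ layers, then
\[
\calE\calL\log(\calE+D)\ge cn .
\]
In case (b), $c$ also depends on $\rho$.
\end{thm}

\begin{remark}
Let $\beta\le3$ and $D\le n\le2^D$. For every profile, Theorems~\ref{thm:upper}(a) and \ref{thm:lower}(a) then agree up to a factor $O(\log D)$ in the error and a factor $H\Gamma^{O(1)}$ in the size. The quantity $H$ is logarithmic whenever the covering numbers grow polynomially.
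\end{remark}

\begin{remark}
The counterexample in \cite{KWI} rules out an exact differentiable factorization through a single embedding. Our networks use sketches of all dyadic dimensions up to $D$, the larger ones on the coarser nets, so it does not apply to them.
\end{remark}

\subsection{JL embeddings, covering numbers and sketches}

The hypothesis of \cite{KWI} implies a covering bound. Propositions~\ref{prop:cover}--\ref{prop:locate} are proved in Appendix~\ref{app:props}.

\begin{prop}\label{prop:cover}
If $\calS\subset\B$ has a $\rho$-JL embedding into $\R^d$ with $\rho\le\frac12$, then $\calN(\calS,r)\le(13/r)^d$ for $0<r\le1$.
\end{prop}

Our construction does not need an embedding of the whole set. It only needs to preserve individual inner products in mean square.

\begin{prop}\label{prop:sketch}
For each power of two $m\le D$ there is a random matrix $G_m\in\R^{m\times D}$ with $\|G_m\|\le\sqrt{2D}$ such that
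\[
\mathbb E\big(\inner{G_mu,G_mv}-\inner{u,v}\big)^2\le\frac6m|u|^2|v|^2\qquad(u,v\in\R^D).
\]
One fixed architecture with $O(D\log D)$ edges and $O(\log D)$ layers computes all the vectors $G_mx$. Only its weights are random.
\end{prop}

\subsection{Networks for table lookup and point location}

\noindent\textbf{Table lookup:} The following is a version of the construction in \cite{VYS} for tables with long rows.

\begin{prop}\label{prop:table}
For positive integers $N,M,B,L$ there is an architecture with $O(NM/L+(L+M)B)$ edges and $O(LB)$ layers with the following property. Given at most $N$ distinct integer keys in $[0,2^B)$, each with a row of $M$ integers in $[0,2^B)$, some choice of weights and biases maps every key to its row.
\end{prop}

\noindent\textbf{Point location:} A continuous function cannot assign a nearby net point to every input. A random network can do so near any given input with good probability.

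\begin{prop}\label{prop:locate}
Let $n\ge2$ be a power of two, let $0<\delta\le1$ and $\Gamma=\log(nD/\delta)$, and let $Z\subset\B$ consist of at most $n$ points, numbered from $1$. In each case below there is an architecture with random weights and biases that has the following property. For each $x\in\B$ within $4\delta$ of $Z$, with probability at least $0.9$, there is $z\in Z$ with $|x-z|\le\Lambda\delta$ whose number is the output at every $x'\in\B$ with $|x'-x|\le c\delta/(nD)$.

(a) $\Lambda=24$, with $O(\Gamma(n+D))$ edges and $O(\Gamma)$ layers.

(b) $\Lambda=800(7+\log_2n)$, with $O(n/L+\Gamma^2L+\Gamma D)$ edges and $O(\Gamma^2L)$ layers, for any integer $L\ge1$.
\end{prop}

We also use three published facts.
\begin{itemize}
\item[(F1)] For $M\ge2$ and $0<\zeta<1$, a network with $O(\log(M/\zeta))$ edges and layers computes $xy$ to within $\zeta$ on $[-M,M]^2$ \cite[Proposition~3, after scaling]{Yar}.
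\item[(F2)] One can sort $h\ge2$ numbers with $O(h\log^2h)$ comparators in depth $O(\log^2h)$ \cite{Batcher}. A comparator outputs a minimum and a maximum, so it is a ReLU network of constant size.
\item[(F3)] The signs of the functions computed by a ReLU architecture with $P\ge2$ parameters and $\calL$ layers form a class of VC dimension $O(P\calL\log P)$ \cite{BHLM}.
\end{itemize}

\subsection{Sharp network sizes}

We now specialize to polynomial covering numbers. For $K\ge1$, $k>0$ and $0<\eps<1$, define
\begin{equation}\label{eq:nstar}
n_*=n_*(\eps)=K\min_{s\in\{1,\dots,q\}\cup\{\beta\}}D^{\gamma(s)}\eps^{-k/s},
\end{equation}
with $\gamma$ from \eqref{eq:gamma}. If $\eps^{-k/\beta}\ge D^{q-1}$, the minimum is attained at $s=\beta$. In this subsection and in Section~\ref{sec:app}, constants may depend on $\beta$, $k$ and $\rho$, but not on $D$, $K$ or $\eps$. The notation $\tO$ hides a constant power of $\log(KD/\eps)$. The next two theorems are proved in Appendix~\ref{app:sharp}.

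\begin{thm}\label{thm:power}
Let $k\ge(\beta-1)/\kappa$, and consider the sets $\calS\subset\B$ with $\calN(\calS,r)\le Kr^{-k}$ for $0<r\le1$.

(a) On every such set, $\calH^\beta$ is $\eps$-approximated by an architecture with $\tO(D+n_*)$ edges and $\tO(1)$ layers.

(b) On every such set, and for every integer $L\ge1$, $\calH^\beta$ is $\eps$-approximated by an architecture with $\tO(n_*/L+L+D+D^q)$ edges and $\tO(L)$ layers.

(c) Let $\eps\le c$ and $D\ge\max\{2q,\log_2n_*\}$. On some such set, networks with at most $\calE$ edges and $\calL$ layers can $\eps$-approximate every $f\in\calH^\beta$ only if $\calE\calL\log(\calE+D)\ge cn_*$.
\end{thm}

The same answer holds under the hypothesis of \cite{KWI}.

\begin{thm}\label{thm:JL}
Let $\rho\in(0,\frac12]$, let $d\ge(\beta-1)/\kappa$ be a positive integer, and take $K=1$ and $k=d$ in \eqref{eq:nstar}. The conclusions of Theorem~\ref{thm:power}(a) and (b) hold for every $\calS\subset\B$ with a $\rho$-JL embedding into $\R^d$. If $\eps\le c$ and $D\ge2\max\{d,q\}$, the conclusion of Theorem~\ref{thm:power}(c) holds for some set with such an embedding.
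\end{thm}

\begin{remark}
If $D\le\eps^{-k/\min\{\beta,2\}}$, then $D\le n_*$, because $s\gamma(s)\ge s-2$. The worst-case size at polylogarithmic depth is then $n_*$, up to logarithmic factors. If $n_*\ge(D+D^q)^2$, the worst-case size at unrestricted depth is $\sqrt{n_*}$, up to logarithmic factors. To see this, take $L=\lceil\sqrt{n_*}\rceil$ in (b) and $\calL=\calE$ in (c).
\end{remark}

\begin{remark}
For $\beta\le2$ the bound is $\tO(D+\eps^{-d/\beta})$, which has the additive form found in \cite{KWI}. For $\beta>2$, no bound $\tO(D^a+\eps^{-d/\beta})$ holds at polylogarithmic depth, for any $a$. Indeed, we may assume $a\ge q$, and then the choice $\eps^{-d/\beta}=D^a$ gives $n_*=D^{a+\gamma(\beta)}$.
\end{remark}

\section{Applications to Inverse Problems}\label{sec:app}

Suppose that a signal $x$ from a prior set $\calX$ is to be recovered from $y=F(x)$. The theorems above apply when the inverse of $F$ is smooth, however irregular $\calX$ may be. A basic example is a nonlinear equation of the second kind.

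\medskip
\noindent\textbf{Assumption 1} (smooth, well-conditioned forward map): $\beta\ge2$ is an integer, and $F(x)=x+g(x)$ for a $C^\beta$ map $g:\R^D\to\R^D$ with $g(0)=0$, $\|\nabla g\|\le\frac12$, and $\|\nabla^ig\|\le1$ for $2\le i\le\beta$, in Euclidean operator norms.

\medskip
The following is proved in Appendix~\ref{app:inverse}.

\begin{prop}\label{prop:inverse}
Suppose that Assumption 1 holds and that $\calX\subset\frac12\B$ satisfies $\calN(\calX,r)\le Kr^{-k}$ for $0<r\le1$, where $k\ge(\beta-1)/\kappa$. Then one architecture with $\tO(D+KD^{\gamma(\beta)}\eps^{-k/\beta})$ edges and $\tO(1)$ layers $\eps$-approximates on $F(\calX)$ all the functions $y\mapsto\inner{u,F^{-1}(y)}$ with $|u|\le1$.
\end{prop}

\noindent\textbf{Generative priors:} If $\calX$ is the image of the unit ball of $\R^k$ under a $1$-Lipschitz map, such as a normalized ReLU generator, we can take $K=3^k$. Each coordinate of the signal costs $\tO(D+\eps^{-k/2})$ edges if $\beta=2$, and $\tO(D+D^{1/3}\eps^{-k/3})$ edges if $\beta=3$. No estimate on the secants of $F(\calX)$ is needed.

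\medskip
\noindent\textbf{Sparse priors:} If $\calX$ consists of $k$-sparse vectors, we can take $K=3^k\binom Dk$. The power of $1/\eps$ is then $k/\beta$. The JL bound for sparse recovery in \cite{KWI} has a power of order at least $k\log(D/k)$.

\section{Conclusions, Limitations, and Discussion}

On an irregular low-dimensional set, derivatives of high order are expensive to store, and they should be stored at fewer points than derivatives of low order. Doing so, with one argument of each derivative compressed, gives the factor $D^{\gamma(\beta)}$. In the worst case no ReLU network does better by more than logarithmic factors.

One gap remains. For $\beta>3$ the upper bound has the weight $m^{-1/4}$ and the lower bound has $m^{-1/2}$. This makes no difference when $k\ge4(\beta-1)$, but for smaller $k$ we do not determine the optimal size. The loss occurs in Lemma~\ref{lem:local}, where the trapezoid rule fails to integrate the gradient of a cubic exactly.

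The results are of interest when $D$ is large. For fixed $D$, the bounds of \cite{NL} have smaller logarithmic factors and use fully connected layers with controlled weights. Our deep networks use skip edges and large weights. The exponent $\gamma$ refers to Euclidean norms and to the worst set in a class, and particular sets such as smooth manifolds can be easier. We have not treated the convolutional networks or the general moduli of continuity considered in \cite{KWI}.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We prove both parts together. Take $\Lambda$ from the corresponding part of Proposition~\ref{prop:locate}, and take $L=1$ in part (a). Fix $f\in\calH^\beta$ and put
\[
n=2^J,\qquad b=\lfloor\log_2D\rfloor,\qquad \delta=e(n),\qquad r_l=\Lambda e(2^l)\quad(l\in\mathbb Z,\ l\le J).
\]
We attach a random polynomial $F_z$ to each point $z$ of a net, show that a small network evaluates it, and then take a median of independent copies.

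\subsection*{A tree of nets}

For $0\le l\le J$, let $\bar e_l$ be the least integer power of two that is at least $e(2^l)$. If $l=0$ or $\bar e_l<\bar e_{l-1}$, choose $Z_l\subset\calS$ with at most $2^l$ points so that every point of $\calS$ is within $2\bar e_l$ of $Z_l$. This is possible because $\calS$ has profile $e$. Otherwise put $Z_l=Z_{l-1}$. The parent of a point at level $l$ is a fixed nearest point of $Z_{l-1}$.

Every point of $\calS$ is within $4\delta$ of $Z_J$. For $z\in Z_J$, let $z_l\in Z_l$ be its ancestor at level $l$. The step from $z_{j+1}$ to $z_j$ has length at most $2\bar e_j$, and it has length zero unless $\bar e_{j+1}<\bar e_j$. Summing a geometric series gives $|z-z_l|\le4\bar e_l\le r_l$. Hence the convex sets
\[
\B_l=\{y\in\B:|y-z|\le r_l\}\qquad(l\le J)
\]
decrease as $l$ increases, and $z_{l'}\in\B_l$ whenever $\max\{l,0\}\le l'\le J$.

If $q=0$, put $F_z=f(z)$. Lemma~\ref{lem:local} below is then immediate, and Lemma~\ref{lem:eval} needs only one table. In the construction of $F_z$ we therefore assume $q\ge1$.

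\subsection*{Interpolation along ancestors}

Fix $z\in Z_J$. For an integer $l\le J$ write $l(i)=l-(i-1)b$. Define
\[
P_l(y)=\sum_{i=1}^qT_{l,i}[y,\dots,y]
\]
by choosing symmetric $i$-linear forms $T_{l,i}$ in the order $i=q,\dots,1$. If $l(i)<0$, put $T_{l,i}=0$. Otherwise choose $T_{l,i}$ so that
\[
\nabla^iP_l(z_{l(i)})=\nabla^if(z_{l(i)}).
\]
The left side is $i!\,T_{l,i}$ plus terms involving the forms of higher degree, so this determines $T_{l,i}$. By downward induction, $\|T_{l,i}\|\le C$, and $T_{l,i}$ depends on $z$ only through its ancestor at level $l(i)$. Put
\[
a_{l,i}=\prod_{j=i}^qr_{l(j)}^{\beta_j}.
\]

\begin{lem}\label{lem:AG}
If $l\le l'\le J$ and $1\le i\le q$, then $\|\nabla^i(f-P_{l'})\|\le Ca_{l,i}$ on $\B_{l(i)}$.
\end{lem}

\begin{proof}
We use downward induction on $i$. If $l'(i)<0$, then $\nabla^iP_{l'}=0$ and $a_{l,i}\ge1$, so the bound holds. Otherwise $\nabla^i(f-P_{l'})$ vanishes at $z_{l'(i)}\in\B_{l(i)}$. For $i=q$, the form $\nabla^qP_{l'}$ is constant, and the H\"older condition gives the bound $(2r_{l(q)})^\alpha$. For $i<q$, integrate $\nabla^{i+1}(f-P_{l'})$ along a segment starting at $z_{l'(i)}$. The segment lies in $\B_{l(i)}\subset\B_{l(i+1)}$ and has length at most $2r_{l(i)}$, and $r_{l(i)}a_{l,i+1}=a_{l,i}$.
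\end{proof}

\subsection*{Compressing the polynomials}

There is room to store $P_{J-b}$ in full, but not $P_J$. We write
\[
P_J=P_{J-b}+\sum_{t=1}^bQ_t,\qquad Q_t=P_{J-t+1}-P_{J-t},
\]
and replace each $Q_t$ by a sketched polynomial $R_t$. When $t$ is fixed we abbreviate
\[
l=J-t,\qquad m=2^t,\qquad\theta=r_l/r_{l-b}\in(0,1].
\]
Lemma~\ref{lem:AG} with $l'=l$ and $l'=l+1$ gives
\begin{equation}\label{eq:Q}
\|\nabla^iQ_t\|\le Ca_{l,i}\quad\text{on }\B_{l(i)}\qquad(1\le i\le q).
\end{equation}
If $l+1<0$, then $Q_t=0$ and we put $R_t=0$. Otherwise, with $G_m$ from Proposition~\ref{prop:sketch}, put
\[
R_t(y)=\inner{G_mV(y),\,G_m(y-w)},
\]
where the point $w$ and the vector field $V$ are given by one of two rules:
\begin{align*}
\text{Rule I:}\quad&w=z_{l+1},&V(y)&=\tfrac12\big(\nabla Q_t(y)+\nabla Q_t(w)\big);\\
\text{Rule II:}\quad&w=z_{J-b},&V(y)&=\int_0^1\nabla Q_t\big(w+\tau(y-w)\big)\,d\tau .
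\end{align*}
We use Rule II if $q\ge3$, $J\ge b$ and $\theta>m^{-1/4}$, and Rule I in all other cases. The choice does not depend on $f$ or $z$. Rule I is the trapezoid rule, started at a nearby point that the network will know only through sketches. Rule II is exact integration, started at a farther point that the network will know in full. Finally, define
\[
F_z=c_z+P_{J-b}+\sum_{t=1}^bR_t ,
\]
where the random constant $c_z$ is chosen so that $F_z(z)=f(z)$.

\begin{lem}\label{lem:local}
For $x\in\B_J$ we have $\big(\mathbb E|F_z(x)-f(x)|^2\big)^{1/2}\le C\Lambda^\beta\calR$.
\end{lem}

\begin{proof}
Write $\Delta g=g(x)-g(z)$. Then
\begin{equation}\label{eq:split}
F_z(x)-f(x)=\Delta(P_J-f)+\sum_{t=1}^b\Delta(R_t-Q_t).
\end{equation}
By Lemma~\ref{lem:AG}, $|\Delta(P_J-f)|\le Cr_Ja_{J,1}$. We claim that for each $t$
\begin{equation}\label{eq:claim}
\|\Delta(R_t-Q_t)\|_{L^2}\le Cm^{-\kappa}r_Ja_{l,1}.
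\end{equation}
We may assume $l+1\ge0$. Let $R^\circ(y)=\inner{V(y),y-w}$ and $E=G_m^TG_m-I$. Then
\[
\Delta(R_t-R^\circ)=\inner{V(x)-V(z),E(x-w)}+\inner{V(z),E(x-z)} .
\]
Since $V$ and $w$ are not random, Proposition~\ref{prop:sketch} gives
\begin{equation}\label{eq:noise}
\|\Delta(R_t-R^\circ)\|_{L^2}\le Cm^{-1/2}\big(|V(x)-V(z)|\,|x-w|+|V(z)|\,r_J\big).
\end{equation}

\emph{Rule I.} Here $x,z,w\in\B_l$, so $|x-w|\le2r_l$, and $|V(z)|\le Ca_{l,1}$ by \eqref{eq:Q}. If $q=1$, then $V$ is constant. If $q\ge2$, then $|V(x)-V(z)|\le Cr_Ja_{l,2}$ and $r_la_{l,2}=a_{l,1}$. In both cases \eqref{eq:noise} is at most $Cm^{-1/2}r_Ja_{l,1}$.

It remains to bound $\Delta(R^\circ-Q_t)$. Differentiation gives
\[
\nabla(R^\circ-Q_t)(y)=\tfrac12\big(\nabla Q_t(w)-\nabla Q_t(y)-\nabla^2Q_t(y)(w-y)\big).
\]
This vanishes if $q\le2$. It also vanishes if $J<b$, because $Q_t$ is then linear. In the remaining case, $q\ge3$ and $\theta\le m^{-1/4}$. Then $a_{l,1}=r_lr_{l-b}a_{l,3}$, and by Taylor's theorem and \eqref{eq:Q} the gradient is bounded on $\B_l$ by $Cr_l^2a_{l,3}=C\theta a_{l,1}$. Thus $|\Delta(R^\circ-Q_t)|\le Cm^{-1/4}r_Ja_{l,1}$. As $q\ge3$ means $\kappa=1/4$, \eqref{eq:claim} follows.

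\emph{Rule II.} Here $R^\circ=Q_t-Q_t(w)$, so $\Delta(R^\circ-Q_t)=0$. The points $x,z,w$ lie in $\B_{l-b}$, where $\|\nabla^2Q_t\|\le Ca_{l,2}$. Therefore $|x-w|\le2r_{l-b}$,
\[
|V(x)-V(z)|\le Cr_Ja_{l,2},\qquad |V(z)|\le|\nabla Q_t(z)|+Cr_{l-b}a_{l,2}.
\]
We have $|\nabla Q_t(z)|\le Ca_{l,1}$ and $r_{l-b}a_{l,2}=a_{l,1}/\theta\le m^{1/4}a_{l,1}$. So \eqref{eq:noise} gives \eqref{eq:claim} again.

Finally, $2^b\le D$ and $e$ is nonincreasing, so $r_Ja_{J-t,1}\le\Lambda^\beta W(n,2^t)$ for $0\le t\le b$. The lemma follows from \eqref{eq:split}, \eqref{eq:claim} and the triangle inequality in $L^2$.
\end{proof}

\subsection*{Evaluating the polynomials}

\begin{lem}\label{lem:eval}
Let $M=\min\{n,D^q\}$. There is an architecture with $O(\Gamma^2(n/L+L+D+M))$ edges and $O(\Gamma L)$ layers with the following property. For every $f\in\calH^\beta$ and every realization of the matrices $G_m$, some choice of weights and biases maps each $x\in\B$, together with the number of any $z\in Z_J$, to a value within $\delta^\beta$ of $F_z(x)$. Moreover, each $F_z$ is $CD^2$-Lipschitz on $\B$.
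\end{lem}

\begin{proof}
Each $V$ and its derivative are bounded by $C$ on $\B$. Since $\|G_m\|^2\le2D$ and $b\le D$, the Lipschitz bound follows.

The polynomial $F_z$ is determined by the matrices $G_m$ and the data below. Each item depends only on the ancestor of $z$ at the stated level. Items whose level is negative are zero or unused, and are omitted.
\begin{center}
\begin{tabular}{l|c|c}
item & level & number of entries\\\hline
$c_z$ & $J$ & $1$\\
$T_{J-b,i}$ & $J-ib$ & $D^i$\\
the part of $G_m\nabla Q_t$ of degree $i-1$ & $J-t+1-(i-1)b$ & $2^tD^{i-1}$\\
$G_mw$ and $G_m\nabla Q_t(w)$, under Rule I & $J-t+1$ & $2\cdot2^t$\\
$w$ and $G_mw$, under Rule II & $J-b$ & $D+2^t$
\end{tabular}
\end{center}
Level $j$ has at most $2^j$ points, and $D<2^{b+1}$. So each of these $O(\Gamma)$ tables has $O(n)$ entries in total and $O(M)$ entries per row. All entries are bounded by $D^C$.

Given these data and the vectors $G_mx$, we compute $F_z(x)$ as follows. We evaluate $P_{J-b}(x)$ term by term. Under Rule I, we evaluate $G_m\nabla Q_t(x)$ term by term. Under Rule II, the integrand is a polynomial of degree less than $q$ in $\tau$, so $q$-point Gaussian quadrature is exact, and we evaluate $G_m\nabla Q_t$ at $q$ points of the segment from $w$ to $x$. In either case one inner product in $\R^m$ then gives $R_t(x)$.

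This is a circuit of bounded depth, with $O(\Gamma M)$ products of two numbers and with linear combinations that use $O(\Gamma(M+D))$ edges. All its values, and the sum of the absolute coefficients of each linear combination, are at most $D^C$. An error of at most $\zeta\le1$ in every table entry and every product therefore changes the output by at most $D^{C_1}\zeta$, for some $C_1=C_1(\beta)$. Take $\zeta=\delta^\beta D^{-C_1}$. Each table entry can then be encoded by an integer with $O(\Gamma)$ bits, and each product costs $O(\Gamma)$ edges and layers by (F1).

One application of Proposition~\ref{prop:table} maps the number of $z$ to the numbers of its $J+1$ ancestors, using $O(\Gamma n/L+(L+\Gamma)\Gamma)$ edges. The tables above are then read in parallel, each with $O(n/L+(L+M)\Gamma)$ edges. Proposition~\ref{prop:sketch} supplies the vectors $G_mx$. Adding these costs proves the lemma.
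\end{proof}

\subsection*{From a fixed point to the whole set}

Feed the network of Proposition~\ref{prop:locate}, with $Z=Z_J$, into that of Lemma~\ref{lem:eval}, using independent randomness for the two. Call the resulting random network $\Phi$. Let $\eta=2\exp(-C_0\Gamma)=2(\delta/(nD))^{C_0}$. If $C_0$ is large, then $\eta\le c\delta/(nD)$, and both $f$ and every $F_z$ vary by at most $\delta^\beta$ over distances at most $\eta$.

Fix $x\in\calS$. With probability at least $0.9$, the location network returns the same point $z$, with $|x-z|\le r_J$, at all $x'\in\B$ within $\eta$ of $x$. Condition on this outcome. By Lemma~\ref{lem:local} and Chebyshev's inequality, $|F_z(x)-f(x)|\le C\Lambda^\beta\calR$ with probability at least $15/16$. Also $\delta^\beta\le W(n,1)\le\calR$. Hence, with probability at least $0.8$,
\begin{equation}\label{eq:good}
|\Phi(x')-f(x')|\le C\Lambda^\beta\calR\qquad\text{for all }x'\in\B\text{ with }|x'-x|\le\eta .
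\end{equation}

Choose an $\eta$-net $X\subset\calS$ with $|X|\le\calN(\calS,\eta/2)$. Let $h$ be the least odd integer with $h\ge6H$, and take $h$ independent copies of $\Phi$. By Hoeffding's inequality, for a fixed $x\in X$ the probability that \eqref{eq:good} fails for at least half of the copies is at most $\exp(-0.18h)<1/|X|$. So there is a realization in which, for every $x\in X$, a majority of the copies satisfy \eqref{eq:good}. Their median is within $C\Lambda^\beta\calR$ of $f$ on all of $\calS$.

The volume bound for $\B$ gives $H\le CD\Gamma$, so $\log h=O(\Gamma)$. By (F2), the median costs $O(h\Gamma^2)$ edges and $O(\Gamma^2)$ layers. The whole network has $O(H\Gamma^2(n/L+L+D+M))$ edges and $O(\Gamma^2L)$ layers, and its architecture does not depend on $f$. This proves (a) and (b).\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a set of $N\ge cn$ points on which $\calH^\beta$ realizes at least $2^{N/2}$ sign patterns with margin $c\,m^{-1/2}W(n,m)$.

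\subsection*{Scales}

Put $u_0=n$, $u_i=\max\{1,n/(mD^{i-1})\}$ for $1\le i\le q$, and $u_{q+1}=1$. Let $\delta_i=e(u_i)$. Then
\[
\delta_0\le\dots\le\delta_{q+1}=1,\qquad W(n,m)=\delta_0\cdots\delta_{q-1}\delta_q^\alpha .
\]
If $q\ge1$, let $D'$ be the largest power of two not exceeding $D/(2q)$. For $0\le i<q$, let $n_i$ be the largest power of two not exceeding $\min\{D',u_i/u_{i+1}\}$. Since $1\le u_i/u_{i+1}\le D$, we have $n_i\ge u_i/(4qu_{i+1})$. Also $n_0\le m$ when $q\ge1$. Finally let $n_q=\lfloor u_q\rfloor$. Then
\[
n_i\cdots n_q\le u_i\quad(0\le i\le q),\qquad N:=n_0\cdots n_q\ge cn .
\]

\subsection*{One cluster}

Assume $q\ge1$. Among the last $\lfloor D/2\rfloor$ coordinates, choose $q$ disjoint blocks of size $D'$, numbered $0,\dots,q-1$. Let $\mathbf e^{(i)}_j$ be the basis vectors of block $i$. Split block $0$ into $n_0$ equal groups $I_1,\dots,I_{n_0}$. Let $a=(a_0,\dots,a_{q-1})$ range over the $M=n_0\cdots n_{q-1}$ tuples with $1\le a_i\le n_i$. Given signs $\xi_{a,j}$ for $j\in I_{a_0}$, and signs $\sigma_a$, define
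\begin{gather*}
v_a=\sqrt{n_0/D'}\sum_{j\in I_{a_0}}\xi_{a,j}\mathbf e^{(0)}_j,\qquad
p_a=\delta_0v_a+\sum_{i=1}^{q-1}\delta_i\mathbf e^{(i)}_{a_i},\\
T_\sigma(x)=n_0^{-1/2}\sum_a\sigma_a\inner{v_a,x}\prod_{i=1}^{q-1}\inner{\mathbf e^{(i)}_{a_i},x}.
\end{gather*}
The $v_a$ are unit vectors, and those with different $a_0$ are orthogonal. Hence
\begin{equation}\label{eq:value}
T_\sigma(p_a)=\sigma_an_0^{-1/2}\delta_0\cdots\delta_{q-1}.
\end{equation}

Fix $\sigma$ and choose $\xi$ uniformly at random. Then $T_\sigma$ is a $q$-linear form in the blocks whose nonzero coefficients are independent and equal to $\pm1/\sqrt{D'}$. By Hoeffding's inequality, its absolute value at a fixed $q$-tuple of unit vectors exceeds $\tau$ with probability at most $2\exp(-D'\tau^2/2)$. The unit sphere of each block has a $1/(2q)$-net with at most $(4q+1)^{D'}$ points, and the norm of a $q$-linear form is at most twice its maximum over these nets. A union bound shows that the norm is at most some $C_2=C_2(q)$ with probability at least $1/2$.

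Call $\sigma$ \emph{good} if this norm is at most $C_2$. By averaging, we can fix $\xi$ so that at least half of all $\sigma$ are good. The good vectors are closed under negation, so there are at least $\max\{2,2^{M-1}\}\ge2^{M/2}$ of them.

If $q=0$, we take $M=1$, a single point $p=0$, and the two constants $T_\sigma=\pm1$, both of which we call good.

\subsection*{The set}

The set $\calS$ consists of $N$ points
\[
x_{a,a_q}=y_{a,a_q}+\lambda p_a\qquad(1\le a_q\le n_q),
\]
where the vectors $y_{a,a_q}$ and the constant $\lambda$ are chosen below. (For $q=0$ the term $\lambda p_a$ is absent.) We use the volume estimate that a ball of radius $R$ in $\R^j$ contains at least $(R/r)^j$ points at mutual distances at least $r$. We also note that if two index tuples $(a,a_q)$ and $(a',a_q')$ agree in all positions above $i$, then
\begin{equation}\label{eq:pdiff}
|p_a-p_{a'}|\le2q\delta_i .
\end{equation}

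\emph{Case (a).} Since $n_q\le2^D$, there are $Y_1,\dots,Y_{n_q}\in\R^D$ of norm at most $\delta_q/2$ at mutual distances at least $\delta_q/4$. Put $y_{a,a_q}=Y_{a_q}$ and $\lambda=1/(100q)$. We check that $\calS$ has profile $e$. If $1\le u<u_q$, the ball of radius $\delta_q\le e(u)$ about the origin contains $\calS$. If $u_{i+1}\le u<u_i$ with $i<q$, group the points by $(a_{i+1},\dots,a_q)$. There are at most $u_{i+1}\le u$ groups, and by \eqref{eq:pdiff} each has diameter at most $\delta_i\le e(u)$. If $u\ge n$, then $|\calS|\le u$.

\emph{Case (b).} Identify $\R^d$ with the span of the first $d$ coordinates, which are disjoint from the blocks. For $0\le i\le q$ we have $n_i\le u_i/u_{i+1}=(\delta_{i+1}/\delta_i)^d$. So there are $y^{(i)}_1,\dots,y^{(i)}_{n_i}\in\R^d$ of norm at most $\delta_{i+1}$ at mutual distances at least $\delta_i$. Put
\[
y_{a,a_q}=\sum_{i=0}^q8^{i-q-1}y^{(i)}_{a_i},\qquad Y_j=\tfrac18y^{(q)}_j,\qquad\lambda=\frac{\rho\,8^{-q-1}}{4q}.
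\]
Consider two points $x=y+\lambda p$ and $x'=y'+\lambda p'$ of $\calS$, and let $i$ be the highest position in which their indices differ. Then
\[
|y-y'|\ge8^{i-q-1}\delta_i\big(1-\tfrac27\big)\ge\tfrac12\,8^{-q-1}\delta_i .
\]
By \eqref{eq:pdiff}, $\lambda|p-p'|\le\rho|y-y'|$. Thus $|y-y'|\le|x-x'|\le(1+\rho)|y-y'|$, and the projection onto the first $d$ coordinates is a $\rho$-JL embedding of $\calS$.

In both cases $\calS\subset\B$, the centers $Y_j$ are at least $\delta_q/8$ apart, and
\[
|x_{a,j}-Y_j|\le\big(\tfrac1{56}+\tfrac1{100}\big)\delta_q\le\delta_q/32 .
\]

\subsection*{The functions}

Let $\psi(x)=\chi(|x|^2)$, where $\chi$ is a fixed smooth function such that $\psi=1$ for $|x|\le1/32$ and $\psi=0$ for $|x|\ge1/20$. If $\sigma$ is good, the chain and product rules bound the operator norms of the derivatives of $\psi T_\sigma$ of orders $0,\dots,q+1$ by a constant that depends only on $q$. For good $\sigma^1,\dots,\sigma^{n_q}$ define
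\[
f(x)=c_1\delta_q^\beta\sum_{j=1}^{n_q}(\psi T_{\sigma^j})\Big(\frac{x-Y_j}{\delta_q}\Big).
\]
The summands have disjoint supports, so $\|\nabla^if\|\le Cc_1\delta_q^{\beta-i}$ for $i\le q+1$. In particular,
\[
\|\nabla^qf(x)-\nabla^qf(x')\|\le Cc_1\min\{\delta_q^\alpha,\delta_q^{\alpha-1}|x-x'|\}\le Cc_1|x-x'|^\alpha .
\]
Hence $f\in\calH^\beta$ for a small $c_1=c_1(\beta)$. The polynomial $T_\sigma$ is homogeneous of degree $q$ and depends only on the block coordinates. By \eqref{eq:value}, $f(x_{a,j})$ therefore has sign $\sigma^j_a$, and for $q\ge1$
\[
|f(x_{a,j})|=c_1\lambda^qn_0^{-1/2}\delta_0\cdots\delta_{q-1}\delta_q^\alpha\ge c_1\lambda^qm^{-1/2}W(n,m).
\]
For $q=0$ the absolute value is $c_1W(n,m)$. These functions give at least $2^{Mn_q/2}=2^{N/2}$ sign patterns on $\calS$. If $c$ is small enough, the approximating networks must realize all of them.

\subsection*{Counting}

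Delete the hidden nodes that have no path to the output. A network with at most $\calE$ edges then has at most $\calE$ hidden nodes and $2\calE+1$ parameters, and there are at most $(\calE+D)^{C\calE}$ such architectures. By (F3), each one with at most $\calL$ layers has VC dimension at most $v=C\calE\calL\log(\calE+D)$. If $v\ge N/20$, we are done. Otherwise, by the Sauer--Shelah lemma, each architecture realizes at most $\sum_{i\le N/20}\binom Ni\le2^{0.3N}$ patterns on $\calS$. Then $(\calE+D)^{C\calE}\ge2^{0.2N}$, which again gives $\calE\calL\log(\calE+D)\ge cn$.\qed

\section{Proofs of Propositions~\ref{prop:cover}--\ref{prop:locate}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Take points of $\calS$ at mutual distances greater than $r$. Their images are more than $r/2$ apart and lie in a ball of radius $3$ in $\R^d$. By comparing volumes, there are at most $(1+12/r)^d\le(13/r)^d$ of them. A maximal such family is an $r$-net.
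\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
Pad vectors with zeros to the least dimension $\bar D\ge D$ that is a power of two. Let $U$ be the orthogonal Walsh--Hadamard matrix, and let $\Xi_1,\Xi_2$ be independent diagonal matrices of random signs. Split the coordinates into $m$ fixed groups of equal size, and let $\Sigma_m$ sum each group. Put $G_m=\Sigma_m\Xi_2U\Xi_1$. Then $\|G_m\|\le\sqrt{\bar D}$, and the fast Walsh--Hadamard transform gives the stated architecture.

Let $u'=U\Xi_1u$ and $v'=U\Xi_1v$, and let $\xi_i$ be the signs in $\Xi_2$. The error in the inner product is $\sum\xi_i\xi_ju'_iv'_j$, summed over ordered pairs $i\ne j$ in the same group. Given $\Xi_1$, its second moment is at most $2\sum(u'_i)^2(v'_j)^2$. We have $\mathbb E(u'_i)^4\le3|u|^4/\bar D^2$, and likewise for $v$, so $\mathbb E(u'_i)^2(v'_j)^2\le3|u|^2|v|^2/\bar D^2$. There are at most $\bar D^2/m$ pairs, which gives the bound.
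\end{proof}

The next two proofs use $\step_\mu(t)=(\ReLU(t)-\ReLU(t-\mu))/\mu$, which equals the indicator of $t>0$ whenever $|t|\ge\mu$. Suppose that $t\in[0,2^B)$ is at distance at least $\mu$ from the integers. The leading bit of the $B$-bit integer $\lfloor t\rfloor$ is $\step_\mu(t-2^{B-1})$. Subtracting its contribution and repeating, we extract all the bits with $O(B)$ edges and layers. For an integer $t$ we apply this to $t+\frac12$.

\begin{proof}[Proof of Proposition~\ref{prop:table}]
First let $M\le L$, and put $\ell=\lfloor L/M\rfloor\ge L/(2M)$. Sort the keys and cut the list into at most $\lceil N/\ell\rceil$ blocks of $\ell$ consecutive keys, padding the last block with zero rows. Concatenate the keys and rows of each block into an integer with at most $2LB$ bits. A continuous piecewise linear function with $O(\lceil N/\ell\rceil)$ breakpoints sends every key to the integer of its block, and one hidden layer computes this function.

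Extract the bits of that integer, and reassemble the keys $k_1,\dots,k_\ell$ and the row entries $y_{j,i}$ of the block. This takes $O(LB)$ edges and layers. On the input key $k$, the $i$th output is
\[
\sum_{j=1}^\ell\ReLU\big(y_{j,i}-2^B|k-k_j|\big).
\]
The total is $O(NM/L+LB)$ edges. If $M>L$, split the columns into $\lceil M/L\rceil$ groups of at most $L$ and treat them in parallel. Each group costs $O(N+LB)$ edges, for a total of $O(NM/L+MB)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:locate}]
Put $r=4\delta$, and fix $z^*\in Z$ with $|x-z^*|\le r$.

(a) Let $A$ have $\nu=\lceil C\log n\rceil$ rows and independent centered Gaussian entries of standard deviation $\sqrt{\pi/2}/\nu$, so that $\mathbb E\|Au\|_1=|u|$. Put $d_z(y)=\|A(y-z)\|_1$ and $\mu=r/(200n)$. Let $\vartheta$ be uniform on $[2r,3r]$ and independent of $A$. Each of the following events has probability at least $0.98$.
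\begin{itemize}
\item $\frac12|x-z|\le d_z(x)\le2|x-z|$ for all $z\in Z$, by Gaussian concentration and a union bound.
\item The Euclidean norms of the rows of $A$ sum to at most $70\sqrt D$, by Markov's inequality.
\item $|d_z(x)-\vartheta|\ge2\mu$ for all $z\in Z$, by a union bound.
\end{itemize}
Suppose that all three hold. If $|x'-x|\le c\delta/(nD)$, then $|d_z(x')-d_z(x)|\le\mu$, so $\step_\mu(\vartheta-d_z(x'))$ is the indicator of $d_z(x)<\vartheta$. This indicator equals $1$ for $z^*$, and it equals $1$ only if $|x-z|\le6r$. The network multiplies each indicator by the number of $z$ and outputs the maximum. Computing $Ax'$ costs $O(\nu D)$ edges, the indicators cost $O(\nu n)$ edges, and the maximum costs $O(n)$ edges and $O(\log n)$ layers.

(b) Let $A$ have $\nu=7+\log_2n$ rows and independent standard Gaussian entries. Let $\omega$ be uniform on $[0,1]^\nu$ and independent of $A$. Put
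\[
g(y)=\frac{Ay}{100\nu r}+\omega,\qquad\varphi(y)=\lfloor g(y)\rfloor\in\mathbb Z^\nu,\qquad\mu=\frac1{400\nu}.
\]
Each of the following events has probability at least $0.99$.
\begin{itemize}
\item $\varphi(x)=\varphi(z^*)$. Indeed, coordinate $i$ differs with probability at most $\mathbb E|g_i(x)-g_i(z^*)|\le1/(100\nu)$.
\item $\varphi(x)\ne\varphi(z)$ for all $z\in Z$ with $|x-z|>200\nu r$. For such $z$, agreement in one coordinate forces a standard Gaussian variable to lie in $[-\frac12,\frac12]$. So all coordinates agree with probability at most $2^{-\nu}=1/(128n)$.
\item The Frobenius norm of $A$ is at most $10\sqrt{\nu D}$, by Markov's inequality.
\item Every coordinate of $g(x)$ is at distance at least $2\mu$ from the integers.
\end{itemize}
Under the third event, the coordinates of $g$ are bounded on $\B$ by $1+\sqrt D/r$. After an integer shift, each coordinate of $\varphi$ has $O(\Gamma)$ bits, and their concatenation is a key with $O(\Gamma^2)$ bits. Use Proposition~\ref{prop:table} to map each key in $\varphi(Z)$ to the number of one point of $Z$ with that key. If the third event fails, set all weights to zero.

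Suppose that all four events hold and that $|x'-x|\le c\delta/(nD)$. Then $\|g(x')-g(x)\|_\infty\le\mu$, so bit extraction applied to $g(x')$ returns $\varphi(x)$ exactly, using $O(\Gamma^2)$ edges. This key is in the table, and the point stored under it is within $200\nu r$ of $x$. Computing $g$ costs $O(\Gamma D)$ edges, and the table costs $O(n/L+\Gamma^2L)$ edges and $O(\Gamma^2L)$ layers.
\end{proof}

\section{Proofs of Theorems~\ref{thm:power} and \ref{thm:JL}}\label{app:sharp}

Here constants may depend on $\beta$, $k$ and $\rho$. The covering hypothesis of Theorem~\ref{thm:power} is equivalent to $\calS$ having the profile $e(u)=\min\{1,(K/u)^{1/k}\}$. For this profile,
\[
W(n,m)\le m^{(\beta-1)_+/k}\,W(n,1)\le m^\kappa W(n,1),
\]
so $\calR\le(1+\log_2D)W(n,1)$. Moreover,
\[
W(n,1)^k=\prod_{i=0}^q\min\Big\{1,\frac{KD^{(i-1)_+}}n\Big\}^{\beta_i}.
\]
The ratios $KD^{(i-1)_+}/n$ are nondecreasing in $i$. The product is therefore the least of the partial products $\prod_{i<s}(KD^{(i-1)_+}/n)^{\beta_i}$ over $s\in\{0,1,\dots,q\}\cup\{\beta\}$. For such $s>0$ we have $\sum_{i<s}\beta_i=s$ and $\sum_{i<s}(i-1)_+\beta_i=s\gamma(s)$, so the partial product equals $(KD^{\gamma(s)}/n)^s$. Consequently, for $0<\eps<1$ and real $n\ge1$,
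\begin{equation}\label{eq:invert}
W(n,1)\le\eps\quad\Longleftrightarrow\quad n\ge n_*(\eps).
\end{equation}
If $\eps^{-k/\beta}\ge D^{q-1}$, then at $n=KD^{\gamma(\beta)}\eps^{-k/\beta}$ all the ratios are at most $1$ and $W(n,1)=\eps$. Since $W(\cdot,1)$ is strictly decreasing beyond $K$, this $n$ equals $n_*$, as claimed after \eqref{eq:nstar}. Directly from \eqref{eq:nstar},
\begin{equation}\label{eq:scale}
n_*(\eps/\tau)\le\tau^{k/\beta_0}n_*(\eps)\qquad(\tau\ge1).
\end{equation}

For parts (a) and (b), put $g=\log(KD/\eps)$ and $\tau=C_3g^{\beta+2}$. Let $n$ be the least power of two with $n\ge n_*(\eps/\tau)$. Then $n=\tO(n_*(\eps))$ by \eqref{eq:scale}, and $\log n\le C(g+\log\tau)$. By \eqref{eq:invert}, both error bounds of Theorem~\ref{thm:upper} are at most $C(g+\log\tau)^\beta g\,\eps/\tau$, which is at most $\eps$ if $C_3$ is large. Finally, $\Gamma=O(g)$ and $H\le\log(2K)+kC_0\Gamma=O(g)$. Theorem~\ref{thm:upper} now gives (a) and (b).

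For part (c), let $c_2\le1$ be the constant of Theorem~\ref{thm:lower}. If $\eps$ is small enough, then $n_*(\eps/c_2)>2$. Let $n$ be the largest power of two strictly below $n_*(\eps/c_2)$. By \eqref{eq:scale}, $cn_*(\eps)\le n\le n_*(\eps)\le2^D$. By \eqref{eq:invert}, $\eps<c_2W(n,1)$. Theorem~\ref{thm:lower}(a) with $m=1$ gives (c).

The upper bounds in Theorem~\ref{thm:JL} follow from Proposition~\ref{prop:cover} and Theorem~\ref{thm:power} with $K=13^d$ and $k=d$. For the lower bound, choose $n$ as in the previous paragraph with $K=1$ and $k=d$, and apply Theorem~\ref{thm:lower}(b), which does not require $n\le2^D$.\qed

\section{Proof of Proposition~\ref{prop:inverse}}\label{app:inverse}

By the contraction principle and the inverse function theorem, $F$ is a $C^\beta$ diffeomorphism of $\R^D$ with $F^{-1}(0)=0$ and $\|\nabla F^{-1}\|\le2$. Differentiating the identity $\nabla F^{-1}=((\nabla F)\circ F^{-1})^{-1}$ repeatedly bounds the operator norms of the derivatives of $F^{-1}$ up to order $\beta$ by a constant that depends only on $\beta$. Hence $\inner{u,F^{-1}(\cdot)}/C\in\calH^\beta$ whenever $|u|\le1$. The map $F$ is $\frac32$-Lipschitz and fixes the origin, so $F(\calX)\subset\B$ and $\calN(F(\calX),r)\le(3/2)^kKr^{-k}$ for $0<r\le1$. Apply Theorem~\ref{thm:power}(a) with accuracy $\eps/C$, and bound the minimum in \eqref{eq:nstar} by its term $s=\beta$.\qed

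\end{document}
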